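\documentclass[aps,prl,twocolumn,10pt,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\dS}{\dot\Sigma}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}

\title{A Tight Thermodynamic Uncertainty Relation for\\ Lindblad Dynamics with Local Detailed Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a thermodynamic uncertainty relation (TUR) for finite-dimensional Lindblad equations with local detailed balance, valid for any Hamiltonian, driving, initial state and duration. The entropy production times the variance of a current is at least twice the squared response of its mean to the strength of the dissipator. A companion inequality, obtained from Lieb's concavity theorem, bounds the whole cumulant generating function. In a stationary state that commutes with the Hamiltonian, the response equals the mean current. The classical finite-time TUR and the parabolic large-deviation bound then hold with no quantum correction, even when the dynamics does not reduce to a rate equation. For irreducible steady states our relation is complete: up to closure, and allowing all finite dimensions, it is the only constraint on the mean, response, variance and entropy production. The proofs apply the $\chi^2_\lambda$ decomposition of Petz $f$-divergences to the fluxes of quantum jumps.
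\end{abstract}

\maketitle

\textbf{Introduction.—}
The thermodynamic uncertainty relation (TUR) puts a price on precision. In a steady state of a classical Markov jump process, an integrated current $Q$ and the entropy production $\Sigma$ obey $\Var(Q)/\avg{Q}^2\ge 2/\Sigma$ \cite{Barato,Gingrich,Horowitz}. This is the quadratic term of a parabolic bound on the cumulant generating function (CGF) \cite{Gingrich,Pietzonka16}. Quantum systems can violate it \cite{Ptaszynski18,Agarwalla,Kalaee,Menczel}, even by arbitrarily large factors \cite{Meier,Brandner}. The known replacements for Lindblad dynamics carry extra terms, defined through auxiliary evolutions, that disappear for rate equations \cite{VanVu22,VanVu25}, or they refer to the unravelled process on pure states \cite{Carollo}. They leave open which quantum feature is needed for a violation, and what entropy production still controls once a violation occurs.

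Static inequalities need no extra terms. Salazar \cite{Salazar} wrote every Petz $f$-divergence with operator convex $f$ as a positive mixture of quadratic atoms $\chi^2_\lambda$, and deduced a tight bound from the means and variances of one observable. Applied to an experiment of duration $T$ as a whole, however, that bound grows only like $\ln T$, while $\Sigma$ grows like $T$.

We reach the linear regime in two steps. \emph{First}, we move the atoms from a pair of states to the forward and backward fluxes of each jump channel. \emph{Second}, we test these fluxes against the current corrected by its own expected future.

\emph{Step 1 (Atoms of a channel).}
Consider a finite-dimensional system with finitely many channels $k$,
\begin{equation}
\begin{gathered}
\dot\rho=-i[H,\rho]+\gamma\sum_k\cD_k(\rho),\\
\cD_k=\cD[L_k]+e^{-s_k}\cD[L_k^\dagger],
\end{gathered}
\label{eq:lindblad}
\end{equation}
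where $\cD[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. The pairing of $L_k$ with $L_k^\dagger$ is local detailed balance: a forward jump gives entropy $s_k\in\mathbb R$ to the environment and a backward jump takes it back. The $L_k$ are otherwise arbitrary. The actual process has $\gamma=1$. A label $\gamma$ refers to the same experiment with the dissipator rescaled, and with $H$ and the initial state unchanged.

If $N_k^\pm$ count forward and backward jumps, a current is
\begin{equation}
Q=\sum_k\int_0^T d_k\,(dN_k^+-dN_k^-)+o,
\label{eq:current}
\end{equation}
with real weights $d_k$. Here $o$ is the outcome of measuring a Hermitian operator $O$ at time $T$; ordinary currents have $O=0$. All of $H,L_k,s_k,d_k$ may be piecewise continuous functions of time. With $j_k(\rho)=\Tr\rho(L_k^\dagger L_k-e^{-s_k}L_kL_k^\dagger)$ and the von Neumann entropy $S$, the entropy production is \cite{Spohn}
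\begin{equation}
\Sigma=S(\rho_T)-S(\rho_0)+\int_0^T\sum_k s_kj_k(\rho_t)\,dt .
\label{eq:EP}
\end{equation}
Its rate is a sum of channel contributions, and each contribution is the flat mixture $\int_0^1\chi^2_{\lambda,k}\,d\lambda$ of atoms defined in Eq.~\eqref{eq:atom} below.

\emph{Step 2 (Corrected current).}
A jump changes both the recorded current and the current that is still to come. The sum of the two changes is odd under reversal of the jump, even for noncommuting operators. A Chapman--Robbins inequality can therefore be used in each channel at each instant. This gives our first main result.

\smallskip
\noindent\textbf{Theorem 1.} \emph{For every process \eqref{eq:lindblad}, initial state, duration and current \eqref{eq:current},}
\begin{equation}
\Sigma\,\Var(Q)\ \ge\ 2R_T^2,\qquad
R_T:=\partial_\gamma\avg{Q}_\gamma\big|_{\gamma=1}.
\label{eq:main1}
\end{equation}

The second main result controls fluctuations of every size.

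\smallskip
\noindent\textbf{Theorem 2.} \emph{In the same setting, for all $\gamma>0$ and $\alpha\in\mathbb R$,}
\begin{equation}
\ln\avg{e^{\alpha Q}}\ \ge\ \alpha\avg{Q}_\gamma-\frac{(\gamma-1)^2}{4\gamma}\,\Sigma_\gamma .
\label{eq:main2}
\end{equation}

Every quantity here belongs to a physical process with the same Hamiltonian and the same bath parameters $s_k$. When the Hamiltonian does not move the steady state, the reference to $\gamma$ drops out.

\smallskip
\noindent\textbf{Corollary.} \emph{Let $H,L_k,s_k,d_k$ be constant and $O=0$. Suppose the system starts in a stationary state $\pi$ with $[H,\pi]=0$, and $\avg{Q}\neq0$. Then, for all $T>0$ and $\alpha\in\mathbb R$,}
\begin{equation}
\frac{\Var(Q)}{\avg{Q}^2}\ge\frac{2}{\Sigma},\qquad
\ln\avg{e^{\alpha Q}}\ge\alpha\avg{Q}+\frac{\alpha^2\avg{Q}^2}{\Sigma}.
\label{eq:classical}
\end{equation}

These are exactly the classical inequalities. No relation between the $L_k$ and the eigenbasis of $\pi$ is assumed. Noncommuting baths, collective jumps and coherence between degenerate levels therefore cannot break the TUR by themselves. A stationary violation requires $[H,\pi]\ne0$.

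The third main result says that the response in \eqref{eq:main1} is the right correction. Call a time-independent model \emph{irreducible} if no nontrivial subspace is invariant under $H$ and all $L_k,L_k^\dagger$. It then has a unique stationary state for each $\gamma>0$. For constant weights and $O=0$, let $J$ and $\dS$ be the stationary current and entropy production rate, and put $V=\lim_{T\to\infty}\Var(Q)/T$ and $R=\gamma\,\partial_\gamma J$.

\smallskip
\noindent\textbf{Theorem 3.} \emph{The closure of the set of all $(J,R,\dS,V)$ realized by irreducible models of any finite dimension is}
\begin{equation}
\big\{(J,R,\dS,V):\ \dS\ge0,\ V\ge0,\ \dS\,V\ge2R^2\big\}.
\label{eq:main3}
\end{equation}

For classical processes, \eqref{eq:main1} is the TUR of Koyuk and Seifert \cite{Koyuk}; see also Refs.~\cite{Dechant,Ptaszynski24}. The closest quantum results that we know use the dynamical activity as the cost. Prech, Potts and Landi \cite{Prech} found a kinetic uncertainty relation whose correction vanishes if $[H,\pi]=0$. Palmqvist, Splettstoesser and Tesser \cite{Palmqvist} formulated kinetic bounds through the response to the coupling strength. Activity does not vanish in equilibrium, so those bounds do not express a thermodynamic cost. To our knowledge, \eqref{eq:main1}--\eqref{eq:main3} are new for general Lindblad dynamics with local detailed balance.

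\textbf{Formalism.—}
We describe the mechanism here. Complete proofs are in the Supplemental Material (SM).

\emph{Nussbaum--Szko\l a fluxes.}
Let $\rho=\sum_np_n|n\rangle\langle n|$ be positive definite. For a fixed channel put $q_m=e^{-s_k}p_m$ and $\ell_{mn}=\langle m|L_k|n\rangle$. The forward and backward fluxes are $p_n|\ell_{mn}|^2$ and $q_m|\ell_{mn}|^2$. They form a Nussbaum--Szko\l a pair \cite{NS} with $L_k$ inserted in the overlap, as in Petz's quasi-entropies \cite{Petz}. Their atoms are
\begin{equation}
\chi^2_{\lambda,k}(\rho)=\sum_{mn}\frac{(p_n-q_m)^2}{(1-\lambda)p_n+\lambda q_m}\,|\ell_{mn}|^2 ,
\label{eq:atom}
\end{equation}
and the flat mixture gives the known expression \cite{Funo} for the entropy production rate of the channel,
\begin{equation}
\dS_k=\int_0^1\chi^2_{\lambda,k}\,d\lambda=\sum_{mn}(p_n-q_m)\ln\frac{p_n}{q_m}\,|\ell_{mn}|^2 .
\label{eq:flat}
\end{equation}
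These fluxes do not determine the statistics of $Q$, which also depend on the coherences created by each jump.

\emph{From the middle atom to the variance.}
Let $A_t$ be the operator whose expectation is the mean current still to be collected after time $t$, and set
\begin{equation}
G_k=d_kL_k+[A_t,L_k],\qquad g_{mn}=\langle m|G_k|n\rangle .
\label{eq:G}
\end{equation}
The same construction for the backward jump gives $-e^{-s_k/2}G_k^\dagger$. As a result, the response involves differences of fluxes and the noise involves their sums:
\begin{align}
\cB_k&=\sum_{mn}(p_n-q_m)\,\mathrm{Re}(\bar\ell_{mn}g_{mn}),\label{eq:B}\\
\cN_k&=\sum_{mn}(p_n+q_m)\,|g_{mn}|^2 .\label{eq:N}
\end{align}
We show that $R_T=\int_0^T\sum_k\cB_k\,dt$ and $\Var(Q)\ge\int_0^T\sum_k\cN_k\,dt$. Since $2\cB_k^2\le\chi^2_{1/2,k}\,\cN_k\le\dS_k\,\cN_k$, Theorem~1 follows.

\emph{From the flat mixture to the CGF.}
The classical proof of the parabolic bound changes the jump rates and compares two path measures. In the quantum case such a change also alters the conditional states. We work instead with the positive operator $X_t$ that generates the exponential moment of the future current, and use $A_t=\ln X_t$ in \eqref{eq:G}. Lieb's concavity theorem \cite{Lieb} shows that the nonlinear part of the evolution of $\ln X_t$ contributes at least
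\begin{equation}
\cK_k=\sum_{mn}\Lambda(p_n,q_m)\,|g_{mn}|^2
\label{eq:K}
\end{equation}
in each channel, where $\Lambda$ is the logarithmic mean,
\begin{equation}
\frac1{\Lambda(p,q)}=\frac{\ln p-\ln q}{p-q}=\int_0^1\frac{d\lambda}{(1-\lambda)p+\lambda q}.
\label{eq:logmean}
\end{equation}
This is precisely the form dual to the flat mixture, $\cB_k^2\le\dS_k\cK_k$. Completing a square gives Theorem~2. The form \eqref{eq:K} also appears in the gradient-flow description of detailed-balance Lindblad equations \cite{Carlen,Mittnenzweig}.

\textbf{Properties of the bounds.—}
Items (P1)--(P3) hold for any positive definite initial state. Items (P4)--(P6) concern irreducible time-independent models.

\paragraph*{(P1) Resolution in channels and time.}
Give each channel its own factor $\gamma_k(t)$, and let $R_k(t)=\delta\avg{Q}_\gamma/\delta\gamma_k(t)$ at $\gamma_k=1$. Then, with $0/0=0$,
\begin{equation}
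\Var(Q)\ge2\int_0^T\sum_k\frac{R_k(t)^2}{\chi^2_{1/2,k}(\rho_t)}\,dt .
\label{eq:local}
\end{equation}
This extends classical fluctuation--response inequalities \cite{Ptaszynski24,Aslyamov}. The resolved form of Theorem~2 is Proposition~2 of the SM.

\paragraph*{(P2) Dissipation and activity together.}
If $\cA$ is the mean number of jumps and $R_T\ne0$, then
\begin{equation}
\Sigma\ge2\cA\,\xi\artanh\xi,\qquad \xi=\frac{|R_T|}{\sqrt{\cA\Var(Q)}}<1 .
\label{eq:tkur}
\end{equation}
This has the form of the classical unified relation \cite{Vo}. It contains both \eqref{eq:main1} and the kinetic bound $\xi\le1$.

\paragraph*{(P3) Several currents.}
For currents with $O=0$, covariance matrix $\mathsf C$ and response vector $\mathbf R$, one has $\Sigma\,\mathsf C\ge2\,\mathbf R\mathbf R^{\mathsf T}$.

\paragraph*{(P4) The coherent term.}
Let $\cL$ be the generator of \eqref{eq:lindblad}, and let the Hermitian operator $A$ solve
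\begin{equation}
\cL^\dagger(A)+\sum_kd_k\big(L_k^\dagger L_k-e^{-s_k}L_kL_k^\dagger\big)=J\,\openone .
\label{eq:poisson}
\end{equation}
Then $R=J-i\Tr([\pi,H]A)$. Hence the stationary TUR is stable under small commutators:
\begin{equation}
|J|\le\big(\dS V/2\big)^{1/2}+\|[H,\pi]\|_1\|A\| .
\label{eq:robust}
\end{equation}

\paragraph*{(P5) Large deviations.}
For every Hamiltonian, the rate function $I$ of $Q/T$ at $\gamma=1$ satisfies
\begin{equation}
I(J_\gamma)\le\frac{(\gamma-1)^2}{4\gamma}\,\dS_\gamma\qquad(\gamma>0).
\label{eq:ldp}
\end{equation}
If $[H,\pi]=0$ and $J\ne0$, then $I(j)\le\dS\,(j-J)^2/(4J^2)$ for all real $j$.

\paragraph*{(P6) Weak dissipation.}
For every Hamiltonian, if $J_\gamma$ is not identically zero, then $\liminf_{\gamma\downarrow0}\dS_\gamma V_\gamma/J_\gamma^2\ge2$.

\textbf{Application: Quantum Thermal Machines.—}
In the first four examples we identify the response and read off the TUR. The last example leaves the Lindblad limit.

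\emph{Secular master equations.}
Suppose $[H,L_k]=-\omega_kL_k$, as for Davies generators \cite{Davies} with any number of baths when the Lamb shift is omitted. The generator commutes with the evolution under $H$, so a unique stationary state commutes with $H$, and \eqref{eq:classical} holds. For nondegenerate $H$ this is the classical result. For degenerate $H$, populations and coherences are coupled, and the conclusion covers superradiant machines and machines with noise-induced coherence, which have been examined in particular models \cite{LiuSegal}. A Lamb shift that does not commute with $\pi$ must be included in $H$ and treated with Theorem~1.

\emph{Relaxation from a coherent state.}
For the same generators, constant weights and $O=0$, the mean current does not depend on $H$. Rescaling $\gamma$ then amounts to rescaling $T$. For any initial state,
\begin{equation}
\Sigma\,\Var(Q)\ge2\big(T\,\partial_T\avg{Q}\big)^2 ,
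\end{equation}
which is the relation of Liu, Gong and Ueda \cite{LiuGong}, now with arbitrary initial coherence.

\emph{Driven systems.}
Let $L_k,s_k,d_k$ depend smoothly on $vt$, and let the Hamiltonian be $\kappa H(vt)$. Multiplying $\gamma,v,\kappa$ by a common factor and dividing $T$ by it leaves $\avg Q$ unchanged. Hence
\begin{equation}
\Sigma\,\Var(Q)\ge2\big[(T\partial_T-v\partial_v-\kappa\partial_\kappa)\avg{Q}\big]^2 .
\end{equation}
The first two terms are those of Ref.~\cite{Koyuk}. The Hamiltonian enters in the same way as the speed of an external protocol: it acts as a clock whose cost is not part of $\Sigma$.

\emph{Engines and clocks.}
In an irreducible steady state with $J\neq0$, write $\nu=R/J=\partial\ln|J|/\partial\ln\gamma$, so that $\dS V/J^2\ge2\nu^2$. A clock that beats the classical TUR by a factor of $100$ must have $|\nu|\le0.1$. For a two-bath engine, let $J$ be the power, $\eta$ the efficiency, $\eta_C$ the Carnot value and $\beta_c$ the inverse cold temperature. Then $\dS=\beta_cJ(\eta_C-\eta)/\eta$, and
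\begin{equation}
\nu^2J\le\frac{\beta_cV}{2}\,\frac{\eta_C-\eta}{\eta}.
\end{equation}
If $[H,\pi]=0$, then $\nu=1$ and this is the classical trade-off between power, efficiency and constancy \cite{Pietzonka18}.

\emph{Collisions of arbitrary strength.}
Step~2 also turns the static bound of Ref.~\cite{Salazar} into a steady-state bound. A system meets fresh ancillas in a state $\tau$ through a unitary $U$, all in finite dimension. Let $Q_N$ be the Heisenberg-picture change of an ancilla observable $F$, summed over $N$ collisions. If $[F,\tau]=0$, its mean and variance are those of the two-point measurement.

\smallskip
\noindent\textbf{Theorem 4.} \emph{Suppose $U^2=\openone$, and the system starts in the unique fixed state $\pi$ of the collision map. Put $\sigma=\pi\otimes\tau$, $\rho=U\sigma U^\dagger$, $J=\avg{Q_N}/N$ and $V=\lim_N\Var(Q_N)/N$. If $J\neq0$, then for every operator convex $f$ with $f(1)=0$ and mixing weight $w_f$ \cite{Salazar},}
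\begin{equation}
D_f(\rho\|\sigma)\ge\int_0^1w_f(\lambda)\,\frac{4J^2}{V+4\lambda(1-\lambda)J^2}\,d\lambda .
\label{eq:collision}
\end{equation}

For the relative entropy, $w_f(\lambda)=\lambda$. The entropy production \emph{per collision} is then at least $2\zeta\artanh\zeta$, with $\zeta=|J|/\sqrt{V+J^2}$. So the exchange TUR \cite{Timpanaro} holds for the long-time variance, although the system carries quantum memory between collisions; compare Ref.~\cite{Proesmans} for classical chains. The result also covers $U=e^{-iH_I}$ at any strength if an ancilla parity anticommutes with $H_I$ and commutes with $\tau$ and $F$. Resonant exchange of excitations is an example.

\textbf{Conclusions.—}
For finite-dimensional Lindblad dynamics with local detailed balance, entropy production limits the part of a current that responds to the dissipator, with the classical constant. In a steady state that commutes with the Hamiltonian, this part is the whole current. Otherwise, by Theorem~3, the remainder can be arbitrarily precise at arbitrarily small cost.

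The condition $[H,\pi]=0$ is sufficient for the classical TUR, and we do not claim that it is necessary. Our tightness proof uses systems of growing dimension, so it does not determine the smallest $\dS V/J^2$ in a fixed dimension. Non-Markovian baths are also outside these results.

\begin{thebibliography}{99}
\bibitem{Barato} A. C. Barato and U. Seifert, Phys. Rev. Lett. \textbf{114}, 158101 (2015).
\bibitem{Gingrich} T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, Phys. Rev. Lett. \textbf{116}, 120601 (2016).
\bibitem{Horowitz} J. M. Horowitz and T. R. Gingrich, Phys. Rev. E \textbf{96}, 020103 (2017).
\bibitem{Pietzonka16} P. Pietzonka, A. C. Barato, and U. Seifert, Phys. Rev. E \textbf{93}, 052145 (2016).
\bibitem{Ptaszynski18} K. Ptaszy\'nski, Phys. Rev. B \textbf{98}, 085425 (2018).
\bibitem{Agarwalla} B. K. Agarwalla and D. Segal, Phys. Rev. B \textbf{98}, 155438 (2018).
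\bibitem{Kalaee} A. A. S. Kalaee, A. Wacker, and P. P. Potts, Phys. Rev. E \textbf{104}, L012103 (2021).
\bibitem{Menczel} P. Menczel, E. Loisa, K. Brandner, and C. Flindt, J. Phys. A \textbf{54}, 314002 (2021).
\bibitem{Meier} F. Meier \emph{et al.}, \emph{Precision is not limited by the second law of thermodynamics}, Nat. Phys. \textbf{21}, 1147 (2025).
\bibitem{Brandner} K. Brandner and K. Saito, Phys. Rev. Lett. \textbf{135}, 046302 (2025).
\bibitem{VanVu22} T. Van Vu and K. Saito, Phys. Rev. Lett. \textbf{128}, 140602 (2022).
\bibitem{VanVu25} T. Van Vu, PRX Quantum \textbf{6}, 010343 (2025).
\bibitem{Carollo} F. Carollo, R. L. Jack, and J. P. Garrahan, Phys. Rev. Lett. \textbf{122}, 130605 (2019).
\bibitem{Salazar} D. S. P. Salazar, \emph{Universal thermodynamic uncertainty relation for quantum $f$-divergences}, arXiv preprint (November 2025).
\bibitem{Spohn} H. Spohn, J. Math. Phys. \textbf{19}, 1227 (1978).
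\bibitem{Koyuk} T. Koyuk and U. Seifert, Phys. Rev. Lett. \textbf{125}, 260604 (2020).
\bibitem{Dechant} A. Dechant and S.-i. Sasa, Proc. Natl. Acad. Sci. U.S.A. \textbf{117}, 6430 (2020).
\bibitem{Ptaszynski24} K. Ptaszy\'nski, T. Aslyamov, and M. Esposito, Phys. Rev. Lett. \textbf{133}, 227101 (2024).
\bibitem{Prech} K. Prech, P. P. Potts, and G. T. Landi, Phys. Rev. Lett. \textbf{134}, 020401 (2025).
\bibitem{Palmqvist} D. Palmqvist, J. Splettstoesser, and L. Tesser, \emph{Susceptibility-kinetic uncertainty relations for quantum systems}, arXiv:2607.01035.
\bibitem{NS} M. Nussbaum and A. Szko\l a, Ann. Statist. \textbf{37}, 1040 (2009).
\bibitem{Petz} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{Funo} K. Funo, N. Shiraishi, and K. Saito, New J. Phys. \textbf{21}, 013006 (2019).
\bibitem{Lieb} E. H. Lieb, Adv. Math. \textbf{11}, 267 (1973), Theorem 6.
\bibitem{Carlen} E. A. Carlen and J. Maas, J. Funct. Anal. \textbf{273}, 1810 (2017).
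\bibitem{Mittnenzweig} M. Mittnenzweig and A. Mielke, J. Stat. Phys. \textbf{167}, 205 (2017).
\bibitem{Aslyamov} T. Aslyamov, K. Ptaszy\'nski, and M. Esposito, Phys. Rev. Lett. \textbf{134}, 157101 (2025).
\bibitem{Vo} V. T. Vo, T. Van Vu, and Y. Hasegawa, J. Phys. A \textbf{55}, 405004 (2022).
\bibitem{Davies} E. B. Davies, Commun. Math. Phys. \textbf{39}, 91 (1974).
\bibitem{LiuSegal} J. Liu and D. Segal, Phys. Rev. E \textbf{103}, 032138 (2021).
\bibitem{LiuGong} K. Liu, Z. Gong, and M. Ueda, Phys. Rev. Lett. \textbf{125}, 140602 (2020).
\bibitem{Pietzonka18} P. Pietzonka and U. Seifert, Phys. Rev. Lett. \textbf{120}, 190602 (2018).
\bibitem{Timpanaro} A. M. Timpanaro, G. Guarnieri, J. Goold, and G. T. Landi, Phys. Rev. Lett. \textbf{123}, 090604 (2019).
\bibitem{Proesmans} K. Proesmans and C. Van den Broeck, EPL \textbf{119}, 20001 (2017).
\bibitem{Landi} G. T. Landi, M. J. Kewming, M. T. Mitchison, and P. P. Potts, PRX Quantum \textbf{5}, 020201 (2024).
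\bibitem{Guta} M. Gu\c t\u a and J. Kiukas, J. Math. Phys. \textbf{58}, 052201 (2017).
\bibitem{Evans} D. E. Evans and R. H\o egh-Krohn, J. London Math. Soc. \textbf{17}, 345 (1978).
\bibitem{Ehrlich} T. Ehrlich and G. Schaller, Phys. Rev. B \textbf{104}, 045424 (2021).
\bibitem{Meier26} F. Meier, Y. Minoguchi, G. Blasi, G. Haack, and M. Huber, \emph{Exponential gain in clock precision using quantum correlated ticks}, arXiv:2601.10785.
\bibitem{Yao} Z. Yao, \emph{Optimal scaling of thermodynamic uncertainty in fermion chains}, arXiv:2611.41531.
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material: A Tight Thermodynamic Uncertainty Relation for\\ Lindblad Dynamics with Local Detailed Balance}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Nussbaum--Szko\l a fluxes of a jump channel}

\noindent\textbf{Standing assumptions and notation.}
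The setting is that of Eqs.~\eqref{eq:lindblad}--\eqref{eq:EP}. A dagger on a superoperator denotes its Heisenberg-picture adjoint. The two jump operators of channel $k$ are $K_{k,+}=L_k$ and $K_{k,-}=e^{-s_k/2}L_k^\dagger$, with weights $d_{k,\pm}=\pm d_k$. Inside $\sum_\pm$ or $\sum_{k,\pm}$ we omit these indices.

For real, piecewise continuous $\gamma_k(t)$, let $\rho^\gamma_t$ solve $\dot\rho=-i[H,\rho]+\sum_k\gamma_k\cD_k(\rho)$ with $\rho^\gamma_0=\rho_0$, and put
\begin{equation}
\avg{Q}_\gamma=\int_0^T\sum_k\gamma_kd_k\,j_k(\rho^\gamma_t)\,dt+\Tr(\rho^\gamma_TO).
\label{S:mean}
\end{equation}
If all $\gamma_k\ge0$, this is the mean of $Q$ in the rescaled process. In that case $\rho_0>0$ implies $\rho_t^\gamma>0$, because the no-jump term of the Dyson series is an invertible conjugation and the other terms are positive. All quantities in Theorems~1 and~2 are continuous in $\rho_0$, so we may assume $\rho_0>0$.

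For Hermitian $A$, let $G_{k,\pm}=d_{k,\pm}K_{k,\pm}+[A,K_{k,\pm}]$. Taking the adjoint of $G_k=G_{k,+}$ gives the basic antisymmetry
\begin{equation}
G_{k,-}=-e^{-s_k/2}G_k^\dagger .
\label{S:odd}
\end{equation}
Define the drift operator
\begin{equation}
B_k(A):=\cD_k^\dagger(A)+d_k\big(L_k^\dagger L_k-e^{-s_k}L_kL_k^\dagger\big)
=\frac12\sum_\pm\big(K^\dagger G+G^\dagger K\big).
\label{S:drift}
\end{equation}
Evaluating the traces in an eigenbasis of $\rho$ and using \eqref{S:odd}, we find
\begin{equation}
\Tr\rho B_k(A)=\cB_k(\rho,A),\qquad \sum_\pm\Tr\rho\,G^\dagger G=\cN_k(\rho,A),
\label{S:forms}
\end{equation}
with $\cB_k$ and $\cN_k$ as in \eqref{eq:B} and \eqref{eq:N}. The form $\cK_k(\rho,A)$ is given by \eqref{eq:K}.

\medskip
\noindent\textbf{Lemma 1} (Chapman--Robbins for a channel).
\emph{For $\rho>0$ and Hermitian $A$,}
\begin{equation}
2\cB_k^2\le\chi^2_{1/2,k}\,\cN_k,\qquad \cB_k^2\le\dS_k\,\cK_k,\qquad \chi^2_{1/2,k}\le\dS_k .
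\label{S:CS}
\end{equation}
\emph{Moreover, for $\rho_0>0$ and a constant common factor $\gamma>0$, one has $\Sigma_\gamma=\gamma\int_0^T\sum_k\dS_k(\rho_t^\gamma)\,dt$.}

\begin{proof}
For any positive numbers $c_{mn}$, the Cauchy--Schwarz inequality gives
\[
\cB_k^2\le\Big(\sum_{mn}\frac{(p_n-q_m)^2}{c_{mn}}|\ell_{mn}|^2\Big)\Big(\sum_{mn}c_{mn}|g_{mn}|^2\Big).
\]
The choice $c_{mn}=p_n+q_m$ gives the first inequality. The choice $c_{mn}=\Lambda(p_n,q_m)$ gives the second, by \eqref{eq:flat} and \eqref{eq:logmean}. The third is Jensen's inequality for the convex function $\lambda\mapsto\chi^2_{\lambda,k}$.

For the last claim take $A=-\ln\rho$ and $d_k=s_k$. Then $g_{mn}=\ell_{mn}\ln(p_n/q_m)$, so \eqref{S:forms} reads $-\Tr[\cD_k(\rho)\ln\rho]+s_kj_k(\rho)=\dS_k(\rho)$. The Hamiltonian does not contribute to $dS/dt=-\Tr(\dot\rho\ln\rho)$. Multiply by $\gamma$, sum over $k$ and integrate along $\rho^\gamma_t$.
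\end{proof}

\section*{Variance, response and the TUR}

We use the standard counting-field formula \cite{Landi} in the Heisenberg picture: $\avg{e^{\alpha Q}}=\Tr(\rho_0X_0)$, where
\begin{equation}
-\dot X_t=i[H,X_t]+\sum_k\cT_k^{\alpha}(X_t),\qquad X_T=e^{\alpha O},\qquad
\cT_k^{\alpha}(X)=\sum_\pm\Big(e^{\alpha d}K^\dagger XK-\frac12\{K^\dagger K,X\}\Big).
\label{S:tilted}
\end{equation}
The solution is analytic in $\alpha$. Write $X_t=\openone+\alpha A_t+\frac12\alpha^2C_t+\cdots$. The first two orders are
\begin{align}
-\dot A_t&=\cL^\dagger(A_t)+\sum_{k,\pm}d\,K^\dagger K=i[H,A_t]+\sum_kB_k(A_t), & A_T&=O,\label{S:A}\\
-\dot C_t&=\cL^\dagger(C_t)+\sum_{k,\pm}\big(2d\,K^\dagger A_tK+d^2K^\dagger K\big), & C_T&=O^2 .\label{S:C}
\end{align}
The next statement is a finite-time operator form of the martingale decomposition of a current. Related stationary formulas appear in Refs.~\cite{Guta,Aslyamov}.

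\medskip
\noindent\textbf{Proposition 1} (Exact variance and response).
\emph{With $A_t$ as in \eqref{S:A},}
\begin{align}
\Var(Q)&=\Var_{\rho_0}(A_0)+\int_0^T\sum_k\cN_k(\rho_t,A_t)\,dt,\label{S:var}\\
\avg{Q}_\gamma-\avg{Q}&=\int_0^T\sum_k(\gamma_k-1)\,\cB_k(\rho^\gamma_t,A_t)\,dt .\label{S:resp}
\end{align}

\begin{proof}
Direct expansion gives
\[
\cL^\dagger(A^2)-\{A,\cL^\dagger(A)\}=\sum_{k,\pm}[A,K]^\dagger[A,K],\qquad
G^\dagger G=[A,K]^\dagger[A,K]+d\big(2K^\dagger AK-\{A,K^\dagger K\}\big)+d^2K^\dagger K .
\]
Put $E_t=C_t-A_t^2$. These identities and \eqref{S:A}--\eqref{S:C} yield $-\dot E_t=\cL^\dagger(E_t)+\sum_{k,\pm}G^\dagger G$ and $E_T=0$. Therefore $\frac{d}{dt}\Tr(\rho_tE_t)=-\sum_k\cN_k$. Since $\Var(Q)=\Tr(\rho_0E_0)+\Var_{\rho_0}(A_0)$, integration gives \eqref{S:var}.

By \eqref{S:drift}, $\Tr\rho\,\cD_k^\dagger(A)=\cB_k(\rho,A)-d_kj_k(\rho)$. In the derivative of $\Tr(\rho^\gamma_tA_t)$ the two Hamiltonian terms cancel, leaving
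\[
\frac{d}{dt}\Tr(\rho^\gamma_tA_t)=\sum_k\big[(\gamma_k-1)\,\cB_k(\rho^\gamma_t,A_t)-\gamma_kd_kj_k(\rho^\gamma_t)\big].
\]
Integrate, and use \eqref{S:mean}, $A_T=O$ and $\Tr(\rho_0A_0)=\avg Q$. This gives \eqref{S:resp}.
\end{proof}

\begin{proof}[Proof of Theorem 1 and of (P1)]
Differentiating \eqref{S:resp} at $\gamma_k=1$ gives $R_k(t)=\cB_k(\rho_t,A_t)$ and $R_T=\int_0^T\sum_kR_k\,dt$. Equation \eqref{eq:local} follows from \eqref{S:var} and the first inequality in \eqref{S:CS}. A further Cauchy--Schwarz inequality in $(k,t)$ gives
\begin{equation}
2R_T^2\le\Big(\int_0^T\sum_k\chi^2_{1/2,k}\,dt\Big)\Big(\int_0^T\sum_k\cN_k\,dt\Big)
\le\Var(Q)\int_0^T\sum_k\chi^2_{1/2,k}\,dt .
\label{S:pseudo}
\end{equation}
By Lemma~1 the last integral is at most $\Sigma$.
\end{proof}

\section*{Lieb's theorem and the generating function}

Lieb's theorem \cite{Lieb} states that, for any fixed Hermitian matrix $Z$, the function $Y\mapsto\Tr\exp(Z+\ln Y)$ is concave on positive definite matrices. We write $\ln'_X$ and $\ln''_X$ for the first and second Fr\'echet derivatives of the logarithm at $X>0$, and $\cT_k=\cT_k^{1}$. The block matrices below represent a channel as a double commutator, as in Ref.~\cite{Mittnenzweig}.

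\medskip
\noindent\textbf{Lemma 2} (Logarithmic chain rule).
\emph{For $\rho>0$, $X>0$ and $A=\ln X$,}
\begin{equation}
\Tr\big[\rho\,\ln'_X(\cT_k(X))\big]\ \ge\ \cB_k(\rho,A)+\cK_k(\rho,A).
\label{S:lieb}
\end{equation}

\begin{proof}
On two copies of the Hilbert space define
\[
W=\begin{pmatrix}0&L_k^\dagger\\ L_k&0\end{pmatrix},\quad
\hat\rho=\begin{pmatrix}\rho&0\\0&e^{-s_k}\rho\end{pmatrix},\quad
\hat X=\begin{pmatrix}X&0\\0&e^{d_k}X\end{pmatrix},\quad
\hat A=\ln\hat X=\begin{pmatrix}A&0\\0&A+d_k\end{pmatrix}.
\]
Let $\hat X_1,\hat X_2$ be the first and second derivatives of $e^{-ixW}\hat Xe^{ixW}$ at $x=0$, and define $\hat A_1,\hat A_2$ in the same way. Thus $\hat X_2=-[W,[W,\hat X]]$, $\hat A_2=-[W,[W,\hat A]]$, and
\[
\hat A_1=i[\hat A,W]=i\begin{pmatrix}0&-G_k^\dagger\\ G_k&0\end{pmatrix}.
\]
The matrix $\frac12\hat X_2$ is block diagonal, with blocks
\[
e^{d_k}L_k^\dagger XL_k-\tfrac12\{L_k^\dagger L_k,X\}\qquad\text{and}\qquad
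e^{d_k}\big(e^{-d_k}L_kXL_k^\dagger-\tfrac12\{L_kL_k^\dagger,X\}\big).
\]
The blocks of $\frac12\hat A_2$ are $\cD[L_k]^\dagger(A)+d_kL_k^\dagger L_k$ and $\cD[L_k^\dagger]^\dagger(A)-d_kL_kL_k^\dagger$. Since $\ln'_{cX}=c^{-1}\ln'_X$ for $c>0$, we get
\begin{equation}
\tfrac12\Tr\big[\hat\rho\,\ln'_{\hat X}(\hat X_2)\big]=\Tr\big[\rho\,\ln'_X(\cT_k(X))\big],\qquad
\tfrac12\Tr(\hat\rho\hat A_2)=\cB_k .
\label{S:blocks}
\end{equation}
The logarithm commutes with unitary conjugation. Differentiating this fact twice gives
\begin{equation}
\hat A_1=\ln'_{\hat X}(\hat X_1),\qquad
\hat A_2=\ln'_{\hat X}(\hat X_2)+\ln''_{\hat X}(\hat X_1,\hat X_1).
\label{S:chain}
\end{equation}
By Lieb's theorem, $\varphi(x)=\Tr\exp[\ln\hat\rho-\hat A+\ln(\hat X+x\hat X_1)]$ is concave near $x=0$, where the exponent equals $\ln\hat\rho$. Duhamel's formula gives
\begin{equation}
0\ge\varphi''(0)=\Tr\big[\hat\rho\,\ln''_{\hat X}(\hat X_1,\hat X_1)\big]
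+\int_0^1\Tr\big(\hat\rho^{\,y}\hat A_1\hat\rho^{\,1-y}\hat A_1\big)\,dy .
\label{S:second}
\end{equation}
Since $\int_0^1p^yq^{1-y}dy=\Lambda(p,q)$, each off-diagonal block of $\hat A_1$ contributes $\cK_k$ to the integral. By \eqref{S:chain} and \eqref{S:second}, $\Tr[\hat\rho\ln'_{\hat X}(\hat X_2)]-\Tr(\hat\rho\hat A_2)\ge2\cK_k$. Now use \eqref{S:blocks}.
\end{proof}

\noindent\textbf{Proposition 2} (Resolved CGF bound).
\emph{Let $\gamma_k(t)$ be real, possibly negative, and suppose $\rho^\gamma_t>0$ on $[0,T]$. Then, for every real $\alpha$,}
\begin{equation}
\boxed{\ \ln\avg{e^{\alpha Q}}\ \ge\ \alpha\avg{Q}_\gamma-\frac14\int_0^T\sum_k(\gamma_k-1)^2\,\dS_k(\rho^\gamma_t)\,dt .\ }
\label{S:cgf}
\end{equation}

\begin{proof}
Since $\alpha Q$ is again a current, we may take $\alpha=1$. The solution $X_t$ of \eqref{S:tilted} is positive definite, by the Dyson series argument used for $\rho_t$. In this proof put $A_t=\ln X_t$. Unitary covariance gives $\ln'_X(i[H,X])=i[H,\ln X]$, so
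\[
-\dot A_t=i[H,A_t]+\sum_k\ln'_{X_t}(\cT_k(X_t)).
\]
The Hamiltonian again cancels from the derivative of $\Tr(\rho^\gamma_tA_t)$. With all forms evaluated at $(\rho^\gamma_t,A_t)$,
\begin{align*}
\frac{d}{dt}\Tr(\rho^\gamma_tA_t)+\sum_k\gamma_kd_kj_k
&=\sum_k\Big(\gamma_k\cB_k-\Tr\big[\rho^\gamma_t\ln'_{X_t}(\cT_k(X_t))\big]\Big)
\le\sum_k\big[(\gamma_k-1)\cB_k-\cK_k\big]\\
&\le\sum_k\Big[|\gamma_k-1|\big(\dS_k\cK_k\big)^{1/2}-\cK_k\Big]
\le\frac14\sum_k(\gamma_k-1)^2\dS_k .
\end{align*}
The first inequality is Lemma~2 and the second is Lemma~1. The left side integrates to $\avg{Q}_\gamma-\Tr(\rho_0\ln X_0)$. Finally, $\Tr(\rho_0\ln X_0)\le\ln\Tr(\rho_0X_0)=\ln\avg{e^Q}$, by Jensen's inequality for the spectral measure of $X_0$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Take $\gamma_k=\gamma>0$ in \eqref{S:cgf} and use the last claim of Lemma~1.
\end{proof}

\noindent\textbf{Lemma 3} (Supports).
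\emph{For a time-independent model, the kernel of a stationary state $\pi$ is invariant under $H$ and all $L_k,L_k^\dagger$. Hence so is its support.}

\begin{proof}
If $\pi\psi=0$, then $0=\langle\psi|\cL(\pi)|\psi\rangle=\sum_{k,\pm}\|\pi^{1/2}K^\dagger\psi\|^2$. So the kernel is invariant under every $L_k^\dagger$ and $L_k$. It follows that $0=\cL(\pi)\psi=i\pi H\psi$.
\end{proof}

\begin{proof}[Proof of the Corollary]
By Lemma~3 we may restrict the model to the support of $\pi$, so assume $\pi>0$. Stationarity and $[H,\pi]=0$ give $\sum_k\cD_k(\pi)=0$. Thus $\rho^\gamma_t=\pi$ and $\avg{Q}_\gamma=\gamma\avg Q$ for every \emph{real} constant $\gamma$. In particular $R_T=\avg Q$. Theorem~1 then gives $\Sigma>0$ and the first inequality in \eqref{eq:classical}. Proposition~2 gives
\[
\ln\avg{e^{\alpha Q}}\ge\alpha\gamma\avg Q-\tfrac14(\gamma-1)^2\Sigma\qquad(\gamma\in\mathbb R),
\]
and the choice $\gamma=1+2\alpha\avg Q/\Sigma$ gives the second.
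\end{proof}

\section*{Properties of the bounds}

\paragraph*{SM--P2 (Dissipation and activity).}
Give $(t,k,m,n)$ the measure $d\mu=(p_n+q_m)|\ell_{mn}|^2dt$, whose total mass is $\cA$. With $x=(p_n-q_m)/(p_n+q_m)\in(-1,1)$,
\[
\frac12\int_0^T\sum_k\chi^2_{1/2,k}\,dt=\int x^2\,d\mu,\qquad \Sigma=2\int x\artanh x\,d\mu .
\]
By \eqref{S:pseudo}, $\xi^2\le\cA^{-1}\int x^2d\mu<1$. The function $y\mapsto\sqrt y\artanh\sqrt y=\sum_{j\ge1}y^j/(2j-1)$ is convex and increasing on $[0,1)$. Jensen's inequality gives \eqref{eq:tkur}. \hfill$\square$

\medskip
\paragraph*{SM--P3 (Several currents).}
Apply Theorem~1 to each real linear combination of the currents. \hfill$\square$

\medskip
\paragraph*{SM--P4 (Steady states).}
For an irreducible model, Lemma~3 shows that every stationary state is positive definite. There is only one, since the line through two of them would contain a singular stationary state. The kernel of a Lindblad generator is spanned by its stationary states, so the range of $\cL^\dagger$ is $\{X:\Tr\pi X=0\}$. Hence \eqref{eq:poisson} has a Hermitian solution $A$. We claim that
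\begin{equation}
V=\sum_k\cN_k(\pi,A),\qquad R=\sum_k\cB_k(\pi,A)=J-i\Tr([\pi,H]A).
\label{S:steady}
\end{equation}
Take $\rho_0=\pi$ and $O=A$. Then $A_t=A+(T-t)J$ solves \eqref{S:A}, and \eqref{S:var} gives the variance $\Var_\pi(A)+T\sum_k\cN_k(\pi,A)$. Removing the bounded term $o$ changes the standard deviation by at most $\|A\|$. This proves the formula for $V$.

Next take $\rho_0=\pi_\gamma$, the stationary state at coupling $\gamma$, and again $O=A$. Then \eqref{S:resp} becomes $J_\gamma-J=(\gamma-1)\sum_k\cB_k(\pi_\gamma,A)$. The state $\pi_\gamma$ is continuous in $\gamma$ by uniqueness and compactness, so $R=\sum_k\cB_k(\pi,A)$. The last equality in \eqref{S:steady} is the expectation in $\pi$ of \eqref{eq:poisson}, written as $i[H,A]+\sum_kB_k(A)=J\openone$.

Lemma~1 and the Cauchy--Schwarz inequality now give
\begin{equation}
2R^2\le\dS\,V,
\label{S:steadyTUR}
\end{equation}
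and \eqref{eq:robust} follows from H\"older's inequality. \hfill$\square$

\medskip
\paragraph*{SM--P5 (Large deviations).}
The generator in \eqref{S:tilted} generates an irreducible positive semigroup. By the Perron--Frobenius theorem \cite{Evans}, its leading eigenvalue $\phi(\alpha)$ is simple and has a positive definite eigenvector. Since $\openone$ lies between two positive multiples of that eigenvector, $T^{-1}\ln\avg{e^{\alpha Q}}\to\phi(\alpha)$ for every initial state. Simplicity makes $\phi$ analytic, so the G\"artner--Ellis theorem gives the rate function $I(j)=\sup_\alpha[\alpha j-\phi(\alpha)]$. Theorem~2 with $\rho_0=\pi_\gamma$ gives $\phi(\alpha)\ge\alpha J_\gamma-(\gamma-1)^2\dS_\gamma/(4\gamma)$ for all $\alpha$, which is \eqref{eq:ldp}. If $[H,\pi]=0$, the Corollary gives $\phi(\alpha)\ge\alpha J+\alpha^2J^2/\dS$, and the Legendre transform gives the parabola. \hfill$\square$

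\medskip
\paragraph*{SM--P6 (Weak dissipation).}
The state $\pi_\gamma$ is the unique solution of a linear system whose coefficients are affine in $\gamma$. So $J_\gamma$ is a rational function, and it is bounded by a constant times $\gamma$. Hence $\gamma\partial_\gamma J_\gamma/J_\gamma$ tends to the order of its zero at $\gamma=0$, which is at least one. Apply \eqref{S:steadyTUR} at each coupling. \hfill$\square$

\section*{Tightness}

By \eqref{S:steadyTUR}, every realized quadruple lies in the set \eqref{eq:main3}. For the converse we need models with $\dS V/J^2\to0$. It is known that fermionic conductors with nearly rectangular transmission strongly suppress noise \cite{Ehrlich,Brandner,Meier26,Yao}. We include a self-contained version within the class \eqref{eq:lindblad}, using the Butterworth filter of circuit theory.

\medskip
\noindent\textbf{Lemma 4} (Coherent conductor).
\emph{There are irreducible models with $J>0$ and $\dS>0$ for which $\dS V/J^2$ is arbitrarily small.}

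\begin{proof}
\emph{One-particle data.}
Fix an odd $n\ge3$. For $|j|\le(n-1)/2$ let $\mu_j=e^{i\pi j/n}$, so that $\mathrm{Re}\,\mu_j>0$, and let $v_j=(2\,\mathrm{Re}\,\mu_j)^{1/2}$. Divide the indices into even ones ($+$) and odd ones ($-$). In each class let $M_\pm$ be lower triangular, with diagonal entries $\mu_j$ and entries $v_jv_{j'}$ below the diagonal. Then $M_\pm+M_\pm^\dagger=v_\pm v_\pm^\dagger$. Put
\[
M=M_+\oplus M_-,\qquad l=\frac{v_+\oplus v_-}{\sqrt2},\qquad r=\frac{v_+\oplus(-v_-)}{\sqrt2},\qquad h=\frac{M-M^\dagger}{2i}.
\]
Then $M=ih+\frac12(ll^\dagger+rr^\dagger)$, and $u(x):=r^\dagger e^{-Mx}l=l^\dagger e^{-Mx}r$ for $x\ge0$. The matrix determinant lemma gives
\[
S_\pm(z):=1-v_\pm^\dagger(z+M_\pm)^{-1}v_\pm=\frac{\det(z-M_\pm^\dagger)}{\det(z+M_\pm)}=\prod_{j\in\pm}\frac{z-\bar\mu_j}{z+\mu_j},
\]
which has modulus one on the imaginary axis. Each class of $\mu_j$ is closed under conjugation, and the numbers $(-1)^j\mu_j$ are the $n$ distinct $n$th roots of unity. Therefore $S_+/S_-=(z^n-1)/(z^n+1)$. The Laplace transform of $u$ is $(S_--S_+)/2=S_-/(1+z^n)$, with squared modulus $(1+E^{2n})^{-1}$ at $z=iE$. Define
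\[
I_a=\frac1{2\pi}\int_{\mathbb R}\frac{dE}{(1+E^{2n})^a},\qquad a=1,2 .
\]
Plancherel's theorem, applied to $u$ and to its autocorrelation, gives
\begin{equation}
\int_0^\infty|u(x)|^2dx=I_1,\qquad \int_0^\infty\Big|\int_0^\infty\bar u(y)\,u(y+x)\,dy\Big|^2dx=\frac{I_2}{2}.
\label{S:plancherel}
\end{equation}
By dominated convergence, $I_2/I_1\to1$ as $n\to\infty$. We also need
\[
Z=\int_0^\infty e^{-M^\dagger x}rr^\dagger e^{-Mx}dx,\qquad Y=\int_0^\infty e^{-Mx}ll^\dagger e^{-M^\dagger x}dx,
\]
the unique solutions of $M^\dagger Z+ZM=rr^\dagger$ and $MY+YM^\dagger=ll^\dagger$. The matrices $Z'=\openone-Z$ and $Y'=\openone-Y$ are given by the same formulas with $l$ and $r$ exchanged. Hence \eqref{S:plancherel} reads
\begin{equation}
l^\dagger Zl=r^\dagger Z'r=I_1,\qquad l^\dagger ZYZl=r^\dagger Z'Y'Z'r=I_2/2 .
\label{S:lyap}
\end{equation}
Multiplying the equation for $Z$ by $Z$ and taking the trace gives $\|Zl\|^2+\|Zr\|^2=r^\dagger Zr$. Therefore
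\begin{equation}
\|Zl\|^2+\|Z'r\|^2=r^\dagger Z'r=I_1 .
\label{S:norms}
\end{equation}

\emph{The model.}
Take $n$ fermionic modes. Write $c^\dagger(v)=\sum_jv_jc_j^\dagger$ for a vector $v$, $c(v)$ for its adjoint, and $\Gamma(X)=\sum X_{jj'}c_j^\dagger c_{j'}$, so that $[\Gamma(X),c^\dagger(v)]=c^\dagger(Xv)$. For $0<\epsilon<\frac12$ set
\[
H=\Gamma(h),\quad L_1=\sqrt{1-\epsilon}\;c^\dagger(l),\quad L_2=\sqrt{1-\epsilon}\;c(r),\quad
s_1=s_2=s=\ln\frac{1-\epsilon}{\epsilon},\quad d_1=0,\quad d_2=1 .
\]
The vectors $h^al$ and $h^ar$, $a\ge0$, span $\mathbb C^n$. Otherwise $M$ would equal $ih$ on their orthogonal complement and would have an imaginary eigenvalue. So $H$ and the jump operators generate all operators on Fock space, and the model is irreducible.

For $A=\Gamma(Z)$ we have $G_1=\sqrt{1-\epsilon}\,c^\dagger(Zl)$ and $G_2=\sqrt{1-\epsilon}\,c(Z'r)$. The anticommutation relations and \eqref{S:drift} give
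\[
B_1(A)=(1-\epsilon)\,l^\dagger Zl-\tfrac12\Gamma(\{Z,ll^\dagger\}),\qquad
B_2(A)=\tfrac12\Gamma(\{Z',rr^\dagger\})-\epsilon\,r^\dagger Z'r .
\]
Thus $i[H,A]+B_1+B_2=\Gamma(rr^\dagger-M^\dagger Z-ZM)+(1-2\epsilon)I_1$, and the first term vanishes. So $A$ solves \eqref{eq:poisson} with $J=(1-2\epsilon)I_1$. Conservation of particle number gives $j_1=j_2=J$, hence $\dS=2sJ$.

The same computation with zero weights gives, for any Hermitian $X$,
\[
\cL^\dagger(\Gamma(X))=-\Gamma(M^\dagger X+XM)+(1-\epsilon)\,l^\dagger Xl+\epsilon\,r^\dagger Xr .
\]
The stationary one-particle density matrix $C$, defined by $\avg{\Gamma(X)}=\Tr CX$, therefore solves $MC+CM^\dagger=(1-\epsilon)ll^\dagger+\epsilon rr^\dagger$. Hence $C=(1-\epsilon)Y+\epsilon Y'$. By \eqref{S:forms},
\begin{align*}
\cN_1&=l^\dagger Z\big[(1-\epsilon)(\openone-C)+\epsilon C\big]Zl=(1-2\epsilon+2\epsilon^2)\|Zl\|^2-(1-2\epsilon)^2\,l^\dagger ZYZl,\\
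\cN_2&=r^\dagger Z'\big[(1-\epsilon)C+\epsilon(\openone-C)\big]Z'r=(1-2\epsilon+2\epsilon^2)\|Z'r\|^2-(1-2\epsilon)^2\,r^\dagger Z'Y'Z'r .
\end{align*}
Equations \eqref{S:steady}, \eqref{S:lyap} and \eqref{S:norms} give $V=(1-2\epsilon+2\epsilon^2)I_1-(1-2\epsilon)^2I_2$. Consequently
\[
\lim_{n\to\infty}\frac{\dS V}{J^2}=\frac{4\epsilon(1-\epsilon)}{1-2\epsilon}\ln\frac{1-\epsilon}{\epsilon},
\]
which tends to zero as $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Fix $(J_0,R_0,\dS_0,V_0)$ in the set \eqref{eq:main3}. We may assume $\dS_0>0$, since such points are dense in that set.

Multiplying a generator by $a>0$ and the weights by $b\in\mathbb R$ maps $(J,R,\dS,V)$ to $(abJ,abR,a\dS,ab^2V)$. Given $\delta>0$, take a model from Lemma~4 with $\dS V/J^2\le\delta^2$. Rescale it so that $\dS=\delta$ and $J=J_0-R_0$. Then $V\le\delta(J_0-R_0)^2$, and \eqref{S:steadyTUR} gives $R\to0$ as $\delta\to0$. These models approach $(J_0-R_0,0,0,0)$.

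Now add a channel with jump operator $\sqrt a\,\openone$, entropy $s>0$ and weight $d$. It describes direct transfer between two reservoirs, and it changes neither the generator nor the solution $A$ of \eqref{eq:poisson}. With $j=a(1-e^{-s})$, it adds
\[
\big(dj,\ dj,\ sj,\ d^2j\coth(s/2)\big)
\]
to the quadruple. Choose $a$ and $d$ so that $sj=\dS_0$ and $dj=R_0$. The added variance is $s\coth(s/2)R_0^2/\dS_0$, which tends to $2R_0^2/\dS_0$ as $s\downarrow0$. One more scalar channel, with zero entropy, adds the remaining variance $V_0-2R_0^2/\dS_0\ge0$ and nothing else. The resulting models are irreducible and approach $(J_0,R_0,\dS_0,V_0)$.
\end{proof}

\section*{Collisions of arbitrary strength}

We use the following result of Ref.~\cite{Salazar}. For operator convex $f$ on $(0,\infty)$ with $f(1)=0$, there is a positive measure $w_f(\lambda)d\lambda$ on $[0,1]$, possibly with atoms, such that for all states $\rho,\sigma$ and every Hermitian $\theta$,
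\begin{equation}
D_f(\rho\|\sigma)\ge\int_0^1w_f(\lambda)\,\frac{x^2}{(1-\lambda)y+\lambda z+\lambda(1-\lambda)x^2}\,d\lambda,
\label{S:static}
\end{equation}
where $x=\avg\theta_\rho-\avg\theta_\sigma\ne0$, $y=\Var_\rho(\theta)$ and $z=\Var_\sigma(\theta)$.

\begin{proof}[Proof of Theorem 4]
Let $\mathbb E(X)=\Tr_E[(\openone\otimes\tau)X]$ denote the average over one ancilla. The collision map has a one-dimensional fixed space, so the range of $A\mapsto\mathbb E(U^\dagger AU)-A$ is $\{X:\Tr\pi X=0\}$. We can therefore choose a Hermitian system operator $A$ such that
\[
\theta:=U^\dagger(A+F)U-(A+F)\qquad\text{satisfies}\qquad\mathbb E(\theta)=J\openone .
\]
Let $\mathcal U_n=U_n\cdots U_1$, where $U_n$ acts on the system and ancilla $n$, so that $Q_N=\sum_{n\le N}(\mathcal U_N^\dagger F_n\mathcal U_N-F_n)$. Let $\theta^{(n)}$ be the copy of $\theta$ on the system and ancilla $n$, and put $\theta_n=\mathcal U_{n-1}^\dagger\theta^{(n)}\mathcal U_{n-1}$. The sum telescopes:
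\[
\sum_{n=1}^N\theta_n=Q_N+\mathcal U_N^\dagger A\,\mathcal U_N-A .
\]
For $m<n$, the operator $\theta_m$ acts trivially on ancilla $n$, while the average of $\theta_n-J$ over that ancilla vanishes. So the $\theta_n$ are uncorrelated. By stationarity each has variance $\Var_\sigma(\theta)$. The boundary terms are bounded, so the limit $V$ exists and equals $\Var_\sigma(\theta)$.

Since $U=U^\dagger$, we have $U^\dagger\theta U=-\theta$. Thus $\avg\theta_\rho=-J$ and $\Var_\rho(\theta)=V$. Inserting $x=-2J$ and $y=z=V$ in \eqref{S:static} gives \eqref{eq:collision}.
\end{proof}

\noindent\textbf{Exchange interactions.}
Let $P$ be a Hermitian unitary on the ancilla with $PH_IP=-H_I$ and $[P,\tau]=[P,F]=0$. Then $(Pe^{-iH_I})^2=\openone$. Replacing $e^{-iH_I}$ by $Pe^{-iH_I}$ changes neither the collision map, nor $Q_N$, nor $D_f(\rho\|\sigma)$. Hence \eqref{eq:collision} also holds for $U=e^{-iH_I}$.

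\end{document}
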